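# The Worst-Case Stability Radius of Sanger's Type Systems for Canonical Variate Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Hasan and Hasan proposed Sanger's type dynamical systems that compute $p$ canonical variates without inverting the covariance matrices. This paper determines how close to the canonical variates a solution must start in order to stay within distance $\varepsilon$ of them. Let the covariance matrices have joint condition number at most $\kappa$, let the leading canonical correlations be separated by at least $\delta$, and put $\chi=\min(\kappa,1/\delta)$. For the two polynomial Sanger's type systems and $\varepsilon\le c(\delta/\kappa)^4$, an initial accuracy of $\varepsilon\chi^{-p/4}$ is sufficient, up to a factor $2^{O(p)}(\kappa/\delta)^{O(1)}$. Explicit data show that it is also necessary, up to such a factor, when $p\ge3$, $\delta\le1/(2p)$ and $\chi$ exceeds an absolute constant. The same data give the same obstruction for the four logarithmic Sanger's type systems, for two of them in the limit $\varepsilon\to0$.

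**Keywords:** canonical correlation analysis, Sanger's rule, Lyapunov stability, stability radius, transient growth, error propagation

## 1 Introduction

Canonical correlation analysis (CCA) describes the dependence between two random vectors by pairs of maximally correlated linear combinations. Let $B\in\mathbb R^{n\times n}$ and $C\in\mathbb R^{m\times m}$ be the positive definite covariance matrices of the two vectors, let $A$ be their cross-covariance, and let $p\le m\le n$. The canonical correlations $1\ge\sigma_1\ge\dots\ge\sigma_m$ are the singular values of $B^{-1/2}AC^{-1/2}$. The leading canonical variates are given by matrices $x,y$ with $x^TBx=y^TCy=I$ and $x^TAy=\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_p)$.

Hasan and Hasan [1] compute them with the system

$$\dot x=Ay-BxK,\qquad \dot y=A^Tx-CyK,\tag{1}$$

where, with $S=x^TAy$,

$$K=UT(S+S^T)-dd(S)\tag{1a}$$

or

$$K=UT(S+S^T).\tag{1b}$$

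Here $UT$ keeps the upper triangle, including the diagonal, and $dd$ keeps the diagonal. These are Systems (14) and (16) of [1]. A transpose missing from the display of (14) has been restored from equation (15a) of that paper. The equilibrium of (1b) is the pair of canonical variates divided by $\sqrt2$.

The systems are taken here in their displayed, inverse-free form. The Lyapunov computation in [1] inserts $B^{-1}$ and $C^{-1}$ through a Riemannian metric, which amounts to whitening the data.

The triangular gains originate in the principal component rules of Sanger [2] and of Oja and Karhunen [3]. Chatterjee et al. [4] extended Sanger's rule to generalized eigenvectors. Chen et al. [5] obtained rates for one component and commuting matrices. In [6], the correct component is shown to be the only stable one when all earlier components are exact. Upper bounds on the effect of inexact earlier components are given by Gemp et al. [7] for a related algorithm, and by Liao et al. [8] for sequential deflation, where the bounds are exponential in $p$. None of these works determines the worst-case amplification in (1).

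In this paper, that amplification is bounded from both sides. Let $r(\varepsilon)$ be the largest initial distance from the equilibrium which guarantees that the solution stays within distance $\varepsilon$. Call the data **$(\kappa,\delta)$-admissible** if $\mathrm{diag}(B,C)$ has condition number at most $\kappa$ and $\sigma_k-\sigma_{k+1}\ge\delta>0$ for $k\le p$, where $\sigma_{m+1}=0$. Put

$$\chi=\min(\kappa,1/\delta),\qquad \Pi=\kappa/\delta .$$

Theorems 3 and 5 provide absolute constants $c_0,c_1,c_2,\chi_0>0$ such that, for both (1a) and (1b),

$$\Pi^{-4}(c_1\chi)^{-p/4}\ \le\ \inf_{\text{admissible data}}\frac{r(\varepsilon)}{\varepsilon}\ \le\ \Pi^{5}(c_2\chi)^{-p/4}\tag{2}$$

whenever $p\ge3$, $\delta\le1/(2p)$, $\chi\ge\chi_0$ and $0<\varepsilon\le c_0\Pi^{-4}$.

Thus a fixed, sufficiently large condition number already permits a radius exponentially small in $p$, with correlations equally spaced in $[1/2,1]$. For $\kappa=p$ and $\delta=1/(2p)$, the worst ratio is $p^{-(1/4+o(1))p}$.

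A single column can amplify its input by a factor of order $\sqrt\chi$, so a column-by-column estimate gives the exponent $p/2$. The exponent $p/4$ comes from a cancellation, established in the Appendix, which allows only one such factor for every two columns.

Several familiar ideas are used. Amplification along a stable cascade is known in control as string instability [9]. Resolvent estimates of transient growth are described in [10]. Passing from linear to nonlinear growth by comparing growth rates follows the approach of [11], and the energy estimate in the Appendix is a form of Céa's lemma [12].

The following notation is used. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ denotes the Frobenius norm or the operator norm that it induces. A matrix $Z$ has entries $z_{jk}$ and columns $z_k$, and $Z_{[k]}$ consists of its first $k$ columns. The vector $z_k^>$ is $z_k$ with its first $k$ entries set to zero. The letter $c$ denotes a positive absolute constant which may change from line to line, and all constants in $O(\cdot)$ are absolute. Distances are taken in the norm $\{tr(x^TBx+y^TCy)\}^{1/2}$ of [1].

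## 2 Preliminary Results

The **stability radius** $r(\varepsilon)$ is the supremum of all $r$ such that every solution starting at distance less than $r$ from the equilibrium exists for $t\ge0$ and stays within distance $\varepsilon$. Lyapunov stability means that $r(\varepsilon)>0$ for every $\varepsilon>0$.

### 2.1 Canonical Coordinates

Let $\gamma=2$ for (1a) and $\gamma=1$ for (1b), and put

$$w=\frac1{\sqrt\gamma}\begin{bmatrix}x\\y\end{bmatrix},\qquad M=\begin{bmatrix}0&A\\A^T&0\end{bmatrix},\qquad N=\begin{bmatrix}B&0\\0&C\end{bmatrix}.$$

Then $\dot w=Mw-NwK$, where $K=\gamma\,UT(H)-(\gamma-1)\,dd(H)$ and $H=w^TMw$.

Choose $\Phi$ with $\Phi^TN\Phi=I$ and $\Phi^TM\Phi=\Lambda=\mathrm{diag}(\lambda_j)$, the $\lambda_j$ being in decreasing order. These eigenvalues are the numbers $\pm\sigma_j$ together with $n-m$ zeros. Write $w=\Phi(E+Z)$, where $E$ consists of the first $p$ columns of $I$. Then

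$$\Gamma\dot Z=\Lambda(E+Z)-(E+Z)K,\qquad H=(E+Z)^T\Lambda(E+Z),\tag{3}$$

where $\Gamma=\Phi^T\Phi$ has the same eigenvalues as $N^{-1}$. After a rescaling of time, it may be assumed that $I\le\Gamma\le\kappa I$.

The distance to the equilibrium is $\sqrt\gamma\,\|Z\|$. The factor $\sqrt\gamma$ affects only the constant $c_0$, so distance will be measured by $\|Z\|$.

The linear part of $H$ is $H_1=E^T\Lambda Z+Z^T\Lambda E$, with entries $\sigma_iz_{ik}+\sigma_kz_{ki}$. Hence the linearization $\dot Z=JZ$ of (3) is

$$\tau_k\Gamma\dot z_k=-D_kz_k-\gamma\sigma_ka_k,\qquad a_k=\sum_{i<k}z_{ki}e_i,\tag{4}$$

where $\tau_k=1$ and $D_k$ is diagonal with entries

$$d_{jk}=\begin{cases}(\gamma-1)\sigma_j+\sigma_k,&j<k,\\ 2\sigma_k,&j=k,\\ \sigma_k-\lambda_j,&j>k.\end{cases}$$

Note that $\delta\le d_{jk}\le2$. For use in Section 4, arbitrary $\tau_k\in[1/2,1]$ will be allowed in (4).

### 2.2 Stability of Triangular Systems

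A system $\dot Z=JZ+\mathcal N(Z)$, with $J$ as in (4), will be called **triangular** if, for each $k$, the $k$th column of $\mathcal N$ depends only on $Z_{[k]}$, and is smooth and of norm $O(\|Z_{[k]}\|^2)$ for $\|Z_{[k]}\|\le c$. System (3) is triangular, since $K$ is upper triangular and $UT$ does not increase the Frobenius norm.

The first result is standard.

**Theorem 1.** *Let $G$ be a linear map with $\|G\|\le8$ and $\|(s-G)^{-1}\|\le R$ for $\mathrm{Re}\,s\ge0$, where $R\ge1$. Then $\|e^{tG}\|\le O(R)e^{-ct/R^2}$ for $t\ge0$.*

**Proof:** Let $W(Z)=\int_0^\infty\|e^{tG}Z\|^2dt$. For $|s|\ge16$ the resolvent has norm at most $2/|s|$, so Plancherel's theorem gives $W(Z)\le O(R^2)\|Z\|^2$. Also $W(Z)\ge\|Z\|^2/16$, and $\dot W=-\|Z\|^2$ along solutions. These three relations give the bound. ∎

The next result compares a triangular system with its linearization.

**Theorem 2.** *There are $\Theta=O(\chi^{1/4})$, with $\Theta\ge2$, and $L=O(\Pi^4)$ with the following properties. Let $Z(t)$ solve a triangular system, let $Y(t)=e^{tJ}Z(0)$, and let $k\le p$.*

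1. *$\sup_t\|Y_{[k]}\|\le L\Theta^k\|Z(0)\|$.*
2. *Let $\omega\ge\sqrt{2\Theta}$ and $0<\rho\le1/(16L)$. If $\sup_t\|Y_{[i]}\|\le\rho\,\omega^{i-k}$ for all $i\le k$, then $Z_{[k]}$ exists for $t\ge0$, tends to zero, and satisfies $\sup_t\|Z_{[k]}-Y_{[k]}\|\le\rho/2$.*

**Proof:** Take $\theta$ from Theorem 8 (see Appendix) and put $\Theta=2\theta$. Let $G$ be the map, similar to $J$, obtained by multiplying the block of $J$ that sends column $i$ to column $k$ by $\Theta^{i-k}$. Since $\sum|a_k|^2\le\|Z\|^2$, both $J$ and $G$ have norm at most 8.

The equation $(s-J)Z=X$ is (14) with $f_k=\tau_k\Gamma x_k$. By Theorem 8, the $(k,i)$ block of $(s-G)^{-1}$ has norm $O(\theta\Pi2^{i-k})$ for $i\le k$, and it vanishes for $i>k$. Theorem 1 therefore applies with $R=O(\theta\Pi)$, and gives

$$\|(e^{tJ}X)_{[k]}\|\le\varphi(t)\sum_{i\le k}\Theta^{k-i}|x_i|.\tag{5}$$

Here $\varphi$ is a decaying exponential whose maximum and integral are $O(\theta^3\Pi^3)=O(\Pi^4)$. Part 1 follows when $L$ is a large enough multiple of $\Pi^4$.

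For Part 2, suppose that $\|Z_{[i]}\|\le2\rho\,\omega^{i-k}$ for all $i\le k$ up to some time. Up to that time, variation of constants and (5) give, for $j\le k$,

$$\|Z_{[j]}-Y_{[j]}\|\le L\sum_{i\le j}\Theta^{j-i}\,4\rho^2\omega^{2(i-k)}\le8L\rho^2\omega^{2(j-k)}\le\tfrac12\rho\,\omega^{j-k}.$$

The supposed bounds thus hold strictly, and by continuity they hold for all time.

Finally, let $l_j=\limsup_{t\to\infty}\|Z_{[j]}\|$. The same formula gives $l_j\le L\sum_{i\le j}\Theta^{j-i}l_i^2$. Since $Ll_j<1$, induction on $j$ shows that $l_j=0$. ∎

## 3 Stability Radius of Systems Based on Elliptic Constraints

The following guarantee is the left inequality in (2).

**Theorem 3.** *For all $(\kappa,\delta)$-admissible data and $0<\varepsilon\le c_0\Pi^{-4}$, Systems (1a) and (1b) satisfy*

$$r(\varepsilon)\ge\varepsilon\,\Pi^{-4}(c_1\chi)^{-p/4}.$$

*Every solution whose initial distance is less than the right side converges to the equilibrium.*

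**Proof:** Let $\rho=\varepsilon/2$ and $\|Z(0)\|\le\rho\,\Theta^{-p}/L$. By Part 1 of Theorem 2, the hypothesis of Part 2 holds with $k=p$ and $\omega=\Theta$. Hence $\|Z(t)\|\le3\rho/2<\varepsilon$ and $Z(t)\to0$. ∎

### 3.1 Construction of Worst-Case Data

Let $p\ge3$, $\delta\le1/(2p)$, $q=\lceil p/2\rceil$ and $n=m=2q$. The indices $2b-1$ and $2b$ will be called *pair $b$*. For $1\le b\le q$ put

$$u_b=\frac{e_{2b-1}+e_{2b}}{\sqrt2},\qquad v_b=\frac{e_{2b-1}-e_{2b}}{\sqrt2},\qquad g_b=\beta u_b+v_{b+2},$$

where $v_b=0$ for $b>q$. With $\sigma_j=1-j\delta$ and $\Lambda=\mathrm{diag}(\sigma_1,\dots,\sigma_{2q})$, define

$$\Gamma=I+\sum_{b=1}^qg_bg_b^T,\qquad B=C=\Gamma^{-1},\qquad A=\Gamma^{-1/2}\Lambda\Gamma^{-1/2}.\tag{6}$$

Take $\beta=\frac12\eta_0\sqrt\chi$, where $\eta_0\le1$ is a small absolute constant fixed below. If $\chi\ge\chi_0$ and $\chi_0$ is large enough, then

$$\beta\ge50,\qquad 2+\beta^2\le\kappa,\qquad \delta\le\eta:=\beta\sqrt\delta+1/\beta\le\eta_0.$$

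The $g_b$ are mutually orthogonal, so $I\le\Gamma\le(2+\beta^2)I$. The canonical correlations are the $\sigma_j$, and $\sigma_p\ge1/2$. Hence the data are admissible.

The subspace $x=y$ is invariant. On it, the substitution $x=y=\sqrt{\gamma/2}\,\Gamma^{1/2}(E+Z)$ gives (3) with the $2q\times2q$ matrices $\Gamma,\Lambda$ of (6), so the results of Section 2 apply.

The mechanism is as follows. The two columns of a pair receive nearly opposite inputs, and each amplifies its input by a factor of order $\beta$. Their gains differ, because their correlations lie at different distances from those of the next pair. The two outputs therefore fail to cancel, and their sum drives the next pair.

**Theorem 4.** *Let $p\ge3$, $\delta\le1/(2p)$ and $\chi\ge\chi_0$. Consider (4) with the matrices (6), with $\gamma\in\{1,2\}$, and with either $\tau_k=1$ for all $k$ or $\tau_k=\sigma_k$ for all $k$. There is $Z^0\neq0$ such that*

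$$\sup_{t\ge0}\|e^{tJ}Z^0\|\ \ge\ \tfrac18(\beta/50)^{q-2}\|Z^0\|\ \ge\ \tfrac18(c\chi)^{p/4-1}\|Z^0\|.$$

**Proof:** Let the second column of $Z^0$ be $(\delta I+\tau_2^{-1}\Gamma^{-1}D_2)v_2$, and let the other columns be zero. Since $|D_2v_2|\le2\delta$, we have $\|Z^0\|\le5\delta$.

In this proof, $Z$ denotes the Laplace transform $\int_0^\infty e^{-\delta t}e^{tJ}Z^0dt$. It satisfies $z_1=0$, $z_2=v_2$ and

$$(\delta\tau_k\Gamma+D_k)z_k=-\gamma\sigma_ka_k\qquad(k\ge3).\tag{7}$$

Both $\Gamma$ and $D_k$ preserve the span of the odd pairs and the span of the even pairs. By induction, if $k$ is in pair $b$, then $z_k$ is supported on pairs of parity opposite to $b$, and $a_k$ is supported on pairs $b-1,b-3,\dots$.

*Step 1: one column.* Let $k$ be in pair $b$, where $2\le b\le q-1$. Put

$$a'=\gamma\sigma_kD_k^{-1}a_k,\qquad \xi=u_{b-1}^Ta',\qquad h_k=\frac{\tau_k}{2\tau_k+2b+\frac32-k}.$$

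Then $|a'|\le|a_k|$ and $|\xi-u_{b-1}^Ta_k|\le3\delta|a_k|$. Compare $z_k$ with the trial vector $z'=-a'+\beta h_k\xi v_{b+1}$. Direct computation gives

$$\Gamma v_{b+1}=2v_{b+1}+\beta u_{b-1},\qquad \delta^{-1}D_kv_{b+1}=(2b+\tfrac32-k)v_{b+1}-\tfrac12u_{b+1}.$$

Moreover, $\Gamma a'-\beta\xi v_{b+1}$ is supported on the pairs before $b$.

Let $T=\tau_k\Gamma+\delta^{-1}D_k$ and $e=z'-z_k$. By (7), $Te=-\tau_k\Gamma a'+\beta h_k\xi\,Tv_{b+1}$. The choice of $h_k$ cancels the component along $v_{b+1}$. Using $\beta u_{b+1}=g_{b+1}-v_{b+3}$, we obtain

$$Te=f-\tfrac12h_k\xi\,(g_{b+1}-v_{b+3}),$$

where $f$ is supported on the pairs before $b$ and $|f|=O(\beta^2)|a_k|$. On the other hand,

$$2e^TTe\ge|e|^2+\sum_j(g_j^Te)^2+\delta^{-1}\sum_{i<k}(e_i^Te)^2.\tag{8}$$

Multiplying the formula for $Te$ by $e^T$ and using (8) yields

$$(e^TTe)^{1/2}=O(\beta^2\sqrt\delta+1)|a_k|=O(\eta\beta)|a_k|.\tag{9}$$

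Consequently,

$$z_k^>=\beta h_k(u_{b-1}^Ta_k)\,v_{b+1}+O(\eta\beta)|a_k|.\tag{10}$$

*Step 2: one pair.* For $1\le b\le q-1$ define

$$\alpha_b=u_{b+1}^T\frac{z_{2b-1}+z_{2b}}{\sqrt2},\qquad \psi_b=v_{b+1}^T\frac{z_{2b-1}+z_{2b}}{\sqrt2},\qquad R_b^2=\sum_{k\le2b}|z_k^>|^2.$$

Let $b\ge2$. For $k$ in pair $b$ we have $|a_k|\le R_{b-1}$ and $u_{b-1}^Ta_k=(\alpha_{b-1}\pm\psi_{b-1})/\sqrt2$, with the plus sign for $k=2b-1$. Since $h_k\le1/2$ and $\eta\beta\ge1$, equation (10) gives

$$\begin{aligned}\alpha_b&=O(\eta\beta)R_{b-1},\\ \psi_b&=\tfrac\beta2\{(h_{2b-1}-h_{2b})\psi_{b-1}+(h_{2b-1}+h_{2b})\alpha_{b-1}\}+O(\eta\beta)R_{b-1},\\ R_b&\le\beta(|\alpha_{b-1}|+|\psi_{b-1}|)+O(\eta\beta)R_{b-1}.\end{aligned}\tag{11}$$

For $\tau\in[1/2,1]$,

$$\frac\tau{2\tau+3/2}-\frac\tau{2\tau+5/2}=\frac1{4\tau+8+15/(4\tau)}\ge\frac2{35}.$$

Since $|\tau_{2b}-\tau_{2b-1}|\le\delta$, it follows that $h_{2b}-h_{2b-1}\ge1/20$ for small $\eta_0$.

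*Step 3: induction.* We claim that

$$R_b\le100|\psi_b|,\qquad|\alpha_b|\le\sqrt\eta\,|\psi_b|.\tag{12}$$

This holds for $b=1$, where $\alpha_1=0$, $\psi_1=1/\sqrt2$ and $R_1=1$. Assume it for $b-1$. If $\eta_0$ is small enough, (11) gives

$$|\psi_b|\ge\beta\big(\tfrac1{40}-O(\sqrt\eta)\big)|\psi_{b-1}|\ge\tfrac\beta{50}|\psi_{b-1}|,\qquad R_b\le2\beta|\psi_{b-1}|,\qquad|\alpha_b|=O(\eta)|\psi_b|.$$

These imply (12) for $b$.

Therefore $\|Z\|\ge|\psi_{q-1}|\ge(\beta/50)^{q-2}/\sqrt2$. The result follows from $\sup_t\|e^{tJ}Z^0\|\ge\delta\|Z\|$ and $\|Z^0\|\le5\delta$. ∎

The next result shows that the nonlinear terms do not stop this growth before the error reaches size $c_0\Pi^{-4}$. It is the right inequality in (2).

**Theorem 5.** *Let $p\ge3$, $\delta\le1/(2p)$, $\chi\ge\chi_0$ and $0<\varepsilon\le c_0\Pi^{-4}$. For the data (6), Systems (1a) and (1b) satisfy*

$$r(\varepsilon)\le\varepsilon\,\Pi^5(c_2\chi)^{-p/4}.$$

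**Proof:** Normalize the matrix $Z^0$ of Theorem 4 so that $\|Z^0\|=1$. Put $P_i=\sup_t\|(e^{tJ}Z^0)_{[i]}\|$ and $\omega=\sqrt{2\Theta}$, and choose $k\le p$ to maximize $P_k\omega^{-k}$. Then $P_i\le P_k\omega^{i-k}$ for all $i$.

Start the nonlinear system at $\rho Z^0/P_k$, where $\rho=3\varepsilon$. Part 2 of Theorem 2 gives $\sup_t\|Z_{[k]}\|\ge\rho/2>\varepsilon$. Hence $r(\varepsilon)\le3\varepsilon/P_k$.

Part 1 of Theorem 2 gives $P_k\le L\omega^{2k}$. By the choice of $k$ and Theorem 4,

$$P_k\ge\frac{(P_k\omega^{-k})^2}L\ge\frac{P_p^2}{L(2\Theta)^p}\ge\frac{(c\chi)^{p/2-2}}{64L(2\Theta)^p}.$$

Since $\Theta=O(\chi^{1/4})$, $L=O(\Pi^4)$ and $\chi^2\le\Pi$, the result follows. ∎

**Remark 1:** The stability argument of [1] uses $V=\frac14tr\{(x^TBx-I)^2+(y^TCy-I)^2\}$. For System (1a) with the data (6), this function also grows exponentially in $p$. On the subspace $x=y$ it equals $\frac12\|E^TZ+Z^TE\|^2+O(\|Z\|^3)$.

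Let $p\ge5$, $b=q-1$ and $k=2b$ in the proof of Theorem 4. Multiplying (7) by $u_{b-1}^T$ and using (8) and (9) gives

$$2\sigma_k\,u_{b-1}^T(z_k+a_k)=\delta\beta^2\{(1-h_k)\xi+O(\eta)|a_k|\}.$$

By (12), for small $\eta_0$ the right side has modulus at least $c\delta(\beta/50)^{q-1}$. This bounds the Laplace transform of $E^TZ+Z^TE$ from below. Hence, along suitable solutions starting arbitrarily near the equilibrium, $V$ exceeds $c\delta^2(\beta/50)^{p-2}$ times its initial value.

### 3.2 Cases Without Exponential Growth

At the linear level, the growth in Theorem 4 disappears if the data are nearly white or the gain is symmetric.

**Theorem 6.** *Let the data be $(\kappa,\delta)$-admissible.*

1. *If $\kappa<3+2\sqrt2$, then $\vartheta=(\kappa-1)/(2\sqrt\kappa)<1$, and the linearizations of (1a) and (1b) satisfy $\sup_t\|e^{tJ}\|=O(\delta^{-1}(1-\vartheta)^{-1})$.*
2. *For every $\kappa$, the linearization of (1) with $K=(S+S^T)/2$, which is System (10) of [1], amplifies errors by at most $\sqrt\Pi$.*

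**Proof:** For Part 1, let $\mathrm{Re}\,s\ge0$ and $(s\Gamma+D_k)z=-\gamma\sigma_ka_k$. Write $z=z'+z''$, where $z'$ consists of the first $k$ entries. Multiplying by $z^*$ and taking real parts gives $|z'|\le|a_k|$.

Multiplying by $z''^*$ gives $s\,z''^*\Gamma z=-z''^*D_kz''$. If $z''\ne0$, this implies $\mathrm{Re}\,z''^*\Gamma z\le0$. Put $g=z''^*\Gamma z''/|z''|^2$. From $(\Gamma-I)(\kappa I-\Gamma)\ge0$ we obtain, as in Wielandt's inequality,

$$g|z''|^2\le|z'|\,|(\Gamma-gI)z''|\le\sqrt{(\kappa-g)(g-1)}\,|z'||z''|\le\vartheta g|z'||z''|.$$

Thus $|z''|\le\vartheta|a_k|$. A forcing term $f_k$, as in (14), changes $z$ by at most $|f_k|/\delta$.

Let $a^2=\sum|a_k|^2$. Since $a^2\le\sum|z_k^>|^2$, we get $a\le\vartheta a+\|f\|/\delta$. Hence $\|Z\|\le3\|f\|/(\delta(1-\vartheta))$, and Theorem 1 applies.

For Part 2, the linearization is $\Gamma\dot Z=\Lambda Z-Z\Sigma-EH_1$. The entries of the right side are $-\sigma_k(z_{jk}+z_{kj})$ for $j\le p$ and $-(\sigma_k-\lambda_j)z_{jk}$ for $j>p$. Therefore $\sum_kz_k^T\Gamma z_k/\sigma_k$ is nonincreasing. It lies between $\|Z\|^2$ and $\Pi\|Z\|^2$. ∎

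## 4 Stability Radius of Systems Based on a Logarithmic Cost

The remaining Sanger's type systems of [1] have the form

$$\dot x=AyF-Bx,\qquad\dot y=A^TxF'-Cy,\tag{13}$$

with the following gains.

| System | $F$ | $F'$ | Number in [1] |
|---|---|---|---|
| (13a) | $UT(S)^{-1}$ | $F$ | (21) |
| (13b) | $UT(S)^{-1}$ | $UT(S^T)^{-1}$ | (25) |
| (13c) | $UT(S^{-1})$ | $F$ | (20) |
| (13d) | $UT(S^{-1})$ | $UT(S^{-T})$ | (24) |

**Theorem 7.** *Let $p\ge3$, $\delta\le1/(2p)$ and $\chi\ge\chi_0$, and take the data (6). Systems (13a) and (13b) satisfy the bound of Theorem 5 for $0<\varepsilon\le c_0\Pi^{-4}$. All four systems satisfy*

$$\limsup_{\varepsilon\to0}\ r(\varepsilon)/\varepsilon\le8(c\chi)^{1-p/4}.$$

**Proof:** If $x=y$, then $S$ is symmetric and $F'=F$, so this subspace is invariant. With $x=y=\Gamma^{1/2}(E+Z)$, the distance to the equilibrium is $\sqrt2\|Z\|$, and

$$\Gamma\dot Z=\Lambda(E+Z)F-(E+Z).$$

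Since $\Sigma\ge I/2$, in all four cases

$$F=\Sigma^{-1}-\Sigma^{-1}UT(H_1)\Sigma^{-1}+O(\|Z\|^2).$$

The linearization is therefore $\Gamma\dot Z\Sigma=\Lambda Z-Z\Sigma-E\,UT(H_1)$, which is (4) with $\gamma=1$ and $\tau_k=\sigma_k$. Theorem 4, together with differentiability of the flow at each fixed time, gives the second assertion.

For (13a) and (13b), $F$ is upper triangular and its leading $k\times k$ block depends only on $Z_{[k]}$. The above expansion holds for each such block. The restricted system is thus triangular, and the proof of Theorem 5 applies unchanged. ∎

## 5 Conclusion

The worst-case stability radius of the two polynomial Sanger's type CCA systems has been shown to be $\varepsilon\min(\kappa,1/\delta)^{-p/4}$, up to the factors and under the restrictions in (2). The logarithmic systems have the same obstruction, in the sense of Theorem 7. Hence the stability results of [1] cannot be strengthened, for the inverse-free Sanger's type systems, to estimates polynomial in $p$, $\kappa$ and $1/\delta$.

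The constants have not been optimized, and the least condition number that permits exponential growth has not been determined. A matching guarantee for the logarithmic systems is not proved here. The examples show that solutions leave a neighborhood of inverse polynomial size. Whether the domain of attraction itself can be as small as Theorem 3 allows remains open.

## 6 Appendix

This section proves the matrix estimate behind the exponent $1/4$. The solution is embedded in a sequence of skew-symmetric matrices. This gives two bounds on the growth at column $k$, one proportional to a pivot $\pi_k$ and the other to $\sqrt\chi/\pi_k$. The pivot cancels in their product.

**Theorem 8.** *Let $\Gamma,D_k,\tau_k,\gamma,a_k$ be as in (4), let $\mathrm{Re}\,s\ge0$, and consider*

$$(s\tau_k\Gamma+D_k)z_k+\gamma\sigma_ka_k=f_k,\qquad k=1,\dots,p.\tag{14}$$

*There is $\theta=O(\chi^{1/4})$, with $\theta\ge1$, such that the unique solution satisfies*

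$$|z_k|\le O(1/\delta)\sum_{i\le k}\theta^{k-i+1}|f_i|.$$

**Proof:** Put $\nu^2=\delta+|s|$, $\mu=\sqrt{3\chi}$, $T_k=s\tau_k\Gamma+D_k$ and $F_k=|s|\Gamma+D_k$. For every vector $e$,

$$|e^*T_ke|\ge\tfrac13e^*F_ke\ge\tfrac13\nu^2|e|^2,\tag{15}$$

so (14) has a unique solution. By linearity, assume that only $f_{i_0}$ is nonzero. Then $z_k=0$ for $k<i_0$.

*Step 1: decreasing norms.* Let $\mathbb C^k$ be the span of $e_1,\dots,e_k$, and let $\Delta_k$ be $D_k$ with its first $k$ diagonal entries set to zero. Define

$$\|\zeta\|_k^2=\nu^2|\zeta|^2+\zeta^*\Delta_k\zeta+\min_{b\in\mathbb C^k}\{|s|(\zeta+b)^*\Gamma(\zeta+b)+b^*D_kb\}.$$

This equals $\zeta^*Q_k\zeta$ for a real positive definite matrix $Q_k$. We have $\Delta_{k+1}\le\Delta_k$, and $D_{k+1}\le D_k$ on $\mathbb C^k$. Hence

$$\nu|\zeta|\le\|\zeta\|_k\le\|\zeta\|_i\qquad(i\le k).\tag{16}$$

For $\zeta\in\mathbb C^k$, the choices $b=0$ and $b=-\zeta$ give

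$$\|\zeta\|_k^2\le\{\nu^2+\min(\kappa|s|,2)\}|\zeta|^2\le\mu^2\nu^2|\zeta|^2.\tag{17}$$

*Step 2: pivots.* Let $q_k$ minimize $\|\cdot\|_k$ over the real vectors in $e_k+\mathrm{span}\{e_j:j>k\}$, and put $\pi_k=\|q_k\|_k/\nu$. By (16) and (17), $1\le\pi_k\le\mu$.

Let $\phi_k=Q_kq_k/\|q_k\|_k^2$. Minimality shows that $\phi_k\in\mathbb C^k$, and its $k$th entry is $\phi_k^Tq_k=1$. The Cauchy–Schwarz inequality gives the first of the bounds

$$|\phi_k^T\zeta|\le\frac{\|\zeta\|_k}{\pi_k\nu},\qquad|\phi_k|\le\frac\mu{\pi_k}.\tag{18}$$

The second follows by taking $\zeta=\phi_k$ and using (17).

*Step 3: skew-symmetric completion.* Put $\tilde z_k=z_k^>-a_k$. Starting from $X_0=0$, define

$$\zeta_k=X_{k-1}e_k,\qquad\ell_k=\tilde z_k-\zeta_k,\qquad X_k=X_{k-1}+\ell_kq_k^T-q_k\ell_k^T.$$

Then $X_k^T=-X_k$, and we claim that $X_ke_i=\tilde z_i$ for $i\le k$.

Assume this for $k-1$. By skew-symmetry, the first $k$ entries of $\zeta_k$ are those of $-a_k$, so the first $k$ entries of $\ell_k$ vanish. The update therefore leaves the earlier columns unchanged and adds $\ell_k$ to column $k$, which proves the claim.

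Define

$$\rho_k=\|\ell_k\|_k+\|\tilde z_k\|_k+\sqrt\delta\,|z_k|.$$

*Step 4: energy estimate.* Let $b$ be the minimizer in the definition of $\|\zeta_k\|_k$, and put $e=z_k-\zeta_k-b$. Since $D_k\zeta_k=\Delta_k\zeta_k-D_ka_k$, equation (14) gives

$$T_ke=f_k-s\tau_k\Gamma(\zeta_k+b)-D_kb-\Delta_k\zeta_k+(D_k-\gamma\sigma_kI)a_k.$$

The last vector has entries $(\gamma-1)(\sigma_i-\sigma_k)z_{ki}$ for $i<k$, and

$$\frac{(\gamma-1)^2(\sigma_i-\sigma_k)^2|z_{ki}|^2}{d_{ik}}\le(\sigma_i-\sigma_k)|z_{ki}|^2\le\|\tilde z_i\|_i^2.$$

Multiply the equation by $e^*$, and apply (15) on the left and the Cauchy–Schwarz inequality to each term on the right. This gives

$$(e^*F_ke)^{1/2}=O\Big(\|\zeta_k\|_k+\sum_{i<k}\rho_i+|f_k|/\sqrt\delta\Big).$$

The vector $\ell_k$ is $e$ with its first $k$ entries set to zero. Using $e-\ell_k$ as a competitor in the minimum gives $\|\ell_k\|_k^2\le2e^*F_ke$. Also $\tilde z_k=\zeta_k+\ell_k$, $z_k=\zeta_k+b+e$ and $\sqrt\delta\,|b|\le\|\zeta_k\|_k$. Consequently,

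$$\rho_k=O\Big(\|\zeta_k\|_k+\sum_{i<k}\rho_i+|f_k|/\sqrt\delta\Big).\tag{19}$$

*Step 5: two bounds on $\zeta_k$.* First,

$$\zeta_k=\sum_{i<k}\{\ell_i(q_i^Te_k)-q_i(\ell_i^Te_k)\}.$$

By (16), $|q_i|\le\pi_i$, $\|q_i\|_k\le\pi_i\nu$, $|\ell_i|\le\rho_i/\nu$ and $\|\ell_i\|_k\le\rho_i$. Hence

$$\|\zeta_k\|_k\le2\sum_{i<k}\pi_i\rho_i.\tag{20}$$

Second, applying $X_{k-1}$ to $e_k=\phi_k-\sum_{i<k}(\phi_k^Te_i)e_i$ gives

$$\zeta_k=\sum_{i<k}\{\ell_i(q_i^T\phi_k)-q_i(\ell_i^T\phi_k)-(\phi_k^Te_i)\tilde z_i\}.$$

By (16) and (18), each of the three terms has $\|\cdot\|_k$-norm at most $\mu\rho_i/\pi_k$. Hence

$$\|\zeta_k\|_k\le\frac{3\mu}{\pi_k}\sum_{i<k}\rho_i.\tag{21}$$

*Step 6: the product.* Let $U_k=\sum_{i\le k}\pi_i\rho_i$ and $U_k'=\sum_{i\le k}\rho_i$. By (19)–(21) and $1\le\pi_k\le\mu$, there is an absolute constant $c_3\ge1$ such that, for $k>i_0$,

$$U_k\le c_3\pi_kU_{k-1},\qquad U_k'\le c_3\frac\mu{\pi_k}U_{k-1}'.$$

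Put $\theta=c_3\sqrt\mu$. Then $U_kU_k'\le\theta^2U_{k-1}U_{k-1}'$, and so

$$\delta|z_k|^2\le\rho_k^2\le U_kU_k'\le\theta^{2(k-i_0)}\pi_{i_0}\rho_{i_0}^2\le\theta^{2(k-i_0+1)}\rho_{i_0}^2.$$

Finally, $\zeta_{i_0}=0$, so (19) gives $\rho_{i_0}=O(|f_{i_0}|/\sqrt\delta)$. ∎
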